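\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}{\operatorname{mb}}

\begin{document}

\title[Limits of Monomial Sparsity]{Limits of Monomial Sparsity in Complex Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

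\begin{abstract}
We study how small the semidefinite blocks of a sparse complex moment hierarchy can be. We allow every relaxation built from principal submatrices of moment and localizing matrices in the monomial basis, with no restriction on the relaxation order or on the number of blocks. This covers correlative sparsity, term sparsity and their combination. For every $n\ge64$ divisible by $8$, we give an explicit quartic in $n$ complex variables whose minimum over a torus, a sphere or a ball can be approximated within $\eps$ only with blocks of size at least $(c/\eps)^{(n-60)/48}$, where $c>0$ is an absolute constant. On the torus and the sphere, the exponent is optimal up to a constant factor. In particular, no bounded block size guarantees convergence. In $N$ real variables with a sphere constraint, by contrast, blocks of size $2^N$ always give convergence, and size $2^{\Omega(N)}$ can be necessary. Finally, for polynomials of degree at most $32$ on the torus with pairwise terms along a graph, the exponent of $1/\eps$ is bounded on a class of graphs if and only if the class has bounded treewidth.
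\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the complex polynomial optimization problem (CPOP)
\begin{equation}\label{cpop}
(\mathrm{Q}):\quad f_{\min}\coloneqq
\begin{cases}
\inf_{\z\in\C^n}&f(\z,\bar\z)=\sum_{\beta,\gamma}f_{\beta,\gamma}\z^\beta\bar\z^\gamma\\
\textrm{s.t.}&g_j(\z,\bar\z)\ge0,\quad j=1,\ldots,m,
\end{cases}
\end{equation}
where $f,g_1,\ldots,g_m$ are real-valued polynomials. An equality constraint is written as two inequalities, and we assume that the problem is feasible.

Lower bounds on $f_{\min}$ can be computed with Lasserre's hierarchy \cite{Las01} in $2n$ real variables, or with the complex moment-Hermitian sum of squares (moment-HSOS) hierarchy of Josz and Molzahn \cite{JM}. The latter converges when a sphere constraint is present \cite{DP}. Both lead to large semidefinite programs (SDPs), and the usual remedy is to replace each moment or localizing matrix by a collection of principal submatrices, called blocks. Correlative sparsity \cite{Waki,Las06} selects the blocks from the variables that occur together. Term sparsity \cite{TSSOS,CSTSSOS} selects them from the monomials that occur. Wang and Magron \cite{WM} developed both for CPOPs, and their experiments show a trade-off between the maximal block size and the quality of the bound.

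It is natural to ask how far this trade-off can be improved by a better choice of blocks. A block may contain monomials of any degree, and a relaxation may contain any number of blocks, so there is much room. On the nonnegative orthant, Mai, Magron, Lasserre and Toh \cite{MMLT} obtained convergent hierarchies with blocks of any prescribed size, and asked for which other inputs very small blocks suffice \cite[Remark 1]{MMLT}. We determine the worst-case block size, up to a constant factor in the exponent, for problems on tori and spheres.

\medskip
\noindent{\bf Contribution.} We call a relaxation \emph{monomial-sparse} if its blocks are principal submatrices of moment and localizing matrices in the monomial basis. All relaxations in \cite{WM} are of this kind, whatever the relaxation order, the sparse order and the chordal extensions. We prove the following.
\begin{enumerate}
\item[1)] For $n\ge64$ divisible by $8$, there is an explicit nonnegative quartic $f_n$ such that any monomial-sparse relaxation that minimizes it within $\eps$ over the unit torus, or over the sphere or ball of radius $\sqrt n$, needs blocks of size
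\[
s\ \ge\ (c/\eps)^{(n-60)/48},
\]
where $c>0$ is an absolute constant (Theorem \ref{thm-main}). On the torus and the sphere, size $O_n(\eps^{-n/2})$ suffices. The underlying statement is that on the torus, every way of writing $f_n+\eps$ as a sum of Hermitian squares uses a square with at least this many terms.
\item[2)] The dependence on $\eps$ is due to the phases of the variables. For real problems in $N$ variables with a sphere constraint, blocks of size $2^N$ always give a convergent hierarchy (Proposition \ref{prop-real}), and size $2^{\Omega(N)}$ is needed for some quartics (Theorem \ref{thm-real}). So although the complex hierarchy has smaller blocks at each order, it is the one whose blocks cannot be kept bounded. For a sphere-constrained CPOP they can be kept bounded whenever the real hierarchy converges finitely (Corollary \ref{cor-generic}).
\item[3)] Term sparsity cannot replace small treewidth. Consider polynomials of degree at most $32$ on the torus whose terms involve one variable or two adjacent variables of a graph of treewidth $w$. The exponent of $1/\eps$ in the worst-case block size is at most $(w+1)/2$. It is at least a fixed power of $w$, up to constants, for every graph, and it is linear in $w$ for some planar graphs (Theorem \ref{thm-graph}).
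\end{enumerate}
The lower bounds need no complexity assumption. They concern the problem as it is formulated, since adding variables or translating the coordinates changes the monomials.

Certificates with blocks of size $s$ are sums of squares of polynomials with at most $s$ terms. They correspond to Gram matrices of factor width $s$ \cite{BCPT,AM}. Gouveia, Kova\v{c}ec and Saee \cite{GKS} showed that certain real quadratic forms have no such certificate for a given $s$, even with multipliers; there $s$ is smaller than the number of variables. Other lower bounds concern the degree of a certificate (see \cite{Blom,ZG} for recent results), its total number of monomials over Boolean variables \cite{AH,Sok}, or exact semidefinite representations of the cone of sums of squares \cite{Ave}. They do not bound the number of terms per square when the degree and the number of squares are free. High degree can indeed buy sparsity, as shown in \cite{FSP} for finite abelian groups.

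Our proof composes the Choi--Lam form \cite{CL} with four copies of a function whose level sets have small Fourier coefficients. Such compositions come from lifting theorems in communication complexity \cite{She,LRS}, and the use of a non-SOS form as a local obstruction goes back to Scheiderer \cite{Sch}. The new step turns sparse squares of arbitrary degree into squares of low degree. It applies the matrix Fej\'er--Riesz theorem to each copy separately, which is possible because monomials factor over the copies.

Section \ref{sec-pre} fixes notation. Section \ref{sec-upper} gives the upper bounds. Section \ref{sec-lift} proves the lifting theorem, from which Section \ref{sec-lower} derives the lower bounds. Section \ref{sec-con} concludes.

\section{Notation and preliminaries}\label{sec-pre}
Let $[n]\coloneqq\{1,\ldots,n\}$, let $\ii$ be the imaginary unit, let $\T$ be the unit circle in $\C$, and let $\be_i$ be the $i$-th unit vector. We write $A\circ B$ for the Hadamard product, and $\|\cdot\|$ for the Euclidean norm and the operator norm. The \emph{treewidth} of a graph is the smallest clique number of a chordal extension, minus one.

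\subsection{Relaxations with bounded block size}
For a sequence $\y=(y_{\beta,\gamma})_{\beta,\gamma\in\N^n}$ with $y_{\beta,\gamma}=\bar y_{\gamma,\beta}$, let $L_\y$ be the linear functional on $\C[\z,\bar\z]$ with $L_\y(\z^\beta\bar\z^\gamma)=y_{\beta,\gamma}$. Set $g_0\coloneqq1$. For a finite set $B\subseteq\N^n$, put
\[
\M_B(g_j\y)\coloneqq\big[L_\y(g_j\z^\beta\bar\z^\gamma)\big]_{\beta,\gamma\in B}.
\]
Throughout, $s\ge2$ is an integer. Define
\begin{equation}\label{Qs}
(\mathrm{Q}^{[s]}):\quad\rho^{[s]}\coloneqq
\begin{cases}
\inf&L_\y(f)\\
\textrm{s.t.}&\M_B(g_j\y)\succeq0,\quad B\subseteq\N^n,\ |B|\le s,\ j\in\{0\}\cup[m],\\
&y_{0,0}=1.
\end{cases}
\end{equation}
The semidefinite constraints say that $L_\y(g_j|p|^2)\ge0$ for all $p\in\C[\z]$ with at most $s$ terms. Since $s\ge2$, they force $L_\y$ to vanish on the ideal generated by the equality constraints.

A \emph{monomial-sparse relaxation with block size at most $s$} is an SDP that keeps $y_{0,0}=1$ and finitely many of the other constraints in \eqref{Qs}. Its optimum is at most $\rho^{[s]}\le f_{\min}$. The relaxations of \cite{WM} have this form, because a partial matrix with a chordal pattern has a positive semidefinite (PSD) completion exactly when its blocks on the maximal cliques are PSD \cite{Grone}.

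A \emph{sphere constraint} is an equality $\sum_i|z_i|^2=R^2$ with $R>0$. The constraints $|z_i|^2=1$, $i\in[n]$, imply one at the level of \eqref{Qs}, so the torus counts as a special case.

\begin{lemma}\label{lem-limit}
Suppose that \eqref{cpop} has a sphere constraint. If $\y$ satisfies the semidefinite constraints of \eqref{Qs}, then
\begin{equation}\label{eq-bound}
|y_{\beta,\gamma}|\le R^{|\beta|+|\gamma|}y_{0,0}.
\end{equation}
Moreover, $\rho^{[s]}$ is the supremum of the optima of the monomial-sparse relaxations with block size at most $s$.
\end{lemma}
\begin{proof}
The diagonal entries are nonnegative and satisfy $\sum_iy_{\beta+\be_i,\beta+\be_i}=R^2y_{\beta,\beta}$. This gives \eqref{eq-bound} for $\beta=\gamma$, and the $2\times2$ minors give the rest. Now keep only the sets $B$ of exponents of degree at most $d$. Then \eqref{eq-bound} still holds for $|\beta|,|\gamma|\le d$. As $d\to\infty$, near-optimal solutions therefore have a pointwise convergent subsequence, whose limit is feasible for \eqref{Qs}.
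\end{proof}

For a real problem in $N$ variables, we define $\rho_\R^{[s]}$ in the same way, with the blocks $[L_\y(g_j\x^{\beta+\gamma})]_{\beta,\gamma\in B}$. Lemma \ref{lem-limit} holds with the same proof.

\subsection{Sparse squares on the torus}
An \emph{$s$-nomial} is a Laurent polynomial on $\T^n$ with at most $s$ terms. Let $\Sigma_s$ be the cone of finite sums $\sum_k|p_k|^2$ of Hermitian squares of $s$-nomials. For $\phi\colon\Z^n\to\C$ with $\phi(0)=1$ and $\phi(-\alpha)=\overline{\phi(\alpha)}$, let $L_\phi$ be the linear functional with $L_\phi(\zeta^\alpha)=\phi(\alpha)$. We call $\phi$ \emph{$s$-positive} if $L_\phi\ge0$ on $\Sigma_s$. For a real trigonometric polynomial $h=\sum_\alpha h_\alpha\zeta^\alpha$, put $h_{\min}\coloneqq\min_{\T^n}h$, $\|h\|_1\coloneqq\sum_\alpha|h_\alpha|$ and
\[
\rho_\T^{[s]}(h)\coloneqq\inf\{L_\phi(h)\mid\phi\textrm{ is $s$-positive}\}.
\]

\begin{lemma}\label{lem-dual}
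We have $\rho_\T^{[s]}(h)=\sup\{\rho\mid h-\rho\in\Sigma_s\}$. In particular, $h-\rho\in\Sigma_s$ whenever $\rho<\rho_\T^{[s]}(h)$.
\end{lemma}
\begin{proof}
The inequality $\ge$ is clear. Since $2|c|+c\zeta^\alpha+\bar c\zeta^{-\alpha}\in\Sigma_2$, the functional $\pi(h)\coloneqq\inf\{t\mid t-h\in\Sigma_s\}$ is finite and sublinear. By the Hahn--Banach theorem, there is a linear $L\le\pi$ with $L(-h)=\pi(-h)$. Then $L\ge0$ on $\Sigma_s$, $L(1)=1$, and $L(h)$ equals the supremum.
\end{proof}

For $\br\in\R_{\ge0}^n$ and $p\in\C[\z,\bar\z]$, let $p_\br$ be the Laurent polynomial obtained by substituting $z_i=r_i\zeta_i$ and $\bar z_i=r_i\zeta_i^{-1}$. A pair $(\br,\phi)$ defines a sequence $\y$ by
\begin{equation}\label{eq-pair}
y_{\beta,\gamma}=\br^{\beta+\gamma}\phi(\beta-\gamma),\qquad\textrm{that is,}\qquad L_\y(p)=L_\phi(p_\br).
\end{equation}
We call $g_j\ge0$ a \emph{modulus constraint} if $g_j$ is a polynomial in $|z_1|^2,\ldots,|z_n|^2$. Spheres, balls, multi-balls and tori are described by such constraints. Suppose that all constraints are modulus constraints and that $\br$ is a feasible point. Then \eqref{eq-pair} is feasible for \eqref{Qs} for every $s$-positive $\phi$, so
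\begin{equation}\label{eq-transfer}
\rho^{[s]}\le\rho_\T^{[s]}(f_\br).
\end{equation}

\subsection{Analytic tools}
We use four classical facts.
\begin{enumerate}
\item[(F1)] (Matrix Fej\'er--Riesz theorem \cite{Ros}.) If $G(\theta)=\sum_{|l|\le L}G_le^{\ii l\theta}$ is a PSD matrix for all real $\theta$, then $G=Q^*Q$ for a square matrix polynomial $Q(\theta)=\sum_{l=0}^LQ_le^{\ii l\theta}$.
\item[(F2)] (Bernstein's inequality.) If $P$ is a trigonometric polynomial on $\R$ with frequencies in $[-A,A]$ and values in a Hermitian space, then $\sup\|P'\|\le A\sup\|P\|$.
\item[(F3)] (Schur.) If $A\succeq0$ and $B$ is Hermitian, then $\|A\circ B\|\le\|B\|\max_aA_{aa}$. This follows from $A\circ(\|B\|I\pm B)\succeq0$.
\item[(F4)] (Landau \cite{Lan}.) The Bessel functions satisfy $|J_k(t)|\le|t|^{-1/3}$ for all $k\in\N$ and all real $t\ne0$.
\end{enumerate}

\section{Upper bounds on the block size}\label{sec-upper}
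In this section we show that, under a sphere constraint, only the phases of the variables affect the block size.

\subsection{Reduction to the phases}
Call a pair $(\br,\phi)$ \emph{$s$-admissible} if $L_\phi((g_j)_\br|p|^2)\ge0$ for all $s$-nomials $p$ and all $j\in\{0\}\cup[m]$. The following proof uses the multiplicativity of extreme states, as in \cite[Proposition 4.1]{BSS}.

\begin{theorem}\label{thm-phase}
If CPOP \eqref{cpop} has a sphere constraint, then $\rho^{[s]}$ is the minimum of $L_\phi(f_\br)$ over all $s$-admissible pairs $(\br,\phi)$.
\end{theorem}
\begin{proof}
Every admissible pair gives a feasible point of \eqref{Qs} by \eqref{eq-pair}. Conversely, by \eqref{eq-bound} the feasible set of \eqref{Qs} is convex and compact for pointwise convergence. So the optimum is attained at an extreme point $\y$.

Define $y^{(i)}_{\beta,\gamma}\coloneqq y_{\beta+\be_i,\gamma+\be_i}$ and $r_i\coloneqq\sqrt{y_{\be_i,\be_i}}$. Since $\M_B(g_j\y^{(i)})=\M_{B+\be_i}(g_j\y)$, each $\y^{(i)}$ satisfies the semidefinite constraints. By \eqref{eq-bound}, $\y^{(i)}=0$ if $r_i=0$. The sphere constraint gives $\sum_i\y^{(i)}=R^2\y$. Thus $\y$ is a convex combination, with positive weights, of the feasible points $\y^{(i)}/r_i^2$ for $i\in I\coloneqq\{i\mid r_i>0\}$. Extremality yields $\y^{(i)}=r_i^2\y$ for all $i$.

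It follows that $y_{\beta,\beta}=\br^{2\beta}$. By the $2\times2$ minors, $y_{\beta,\gamma}=0$ unless $\beta,\gamma\in\N^I$. For $\beta,\gamma\in\N^I$, the quotient $y_{\beta,\gamma}/\br^{\beta+\gamma}$ depends only on $\beta-\gamma$. This defines $\phi$ on $\Z^I$, and we extend it by zero to $\Z^n$. Then \eqref{eq-pair} holds.

To check admissibility, split an $s$-nomial $p$ according to the cosets of $\Z^I$. Both $\phi$ and the exponents of $(g_j)_\br$ are supported in $\Z^I$, so the cross terms do not contribute to $L_\phi((g_j)_\br|p|^2)$. Up to a monomial factor, each part equals $q_\br$ for some $q\in\C[\z]$ with at most $s$ terms. It therefore contributes $L_\y(g_j|q|^2)\ge0$.
\end{proof}

\begin{corollary}\label{cor-generic}
Suppose that CPOP \eqref{cpop} has a sphere constraint, and let $s=\binom{2n+t}{t}$. Then $\rho^{[s]}$ is at least the optimum of the dense real moment relaxation of order $t$. In particular, if the real hierarchy converges finitely, then $\rho^{[s]}=f_{\min}$ for some finite $s$.
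\end{corollary}
\begin{proof}
Let $\y$ be the optimal solution given by an admissible pair. If $p$ is a real polynomial of degree at most $t$ in the real and imaginary parts of $\z$, then $p_\br$ is a real-valued $s$-nomial. Hence $L_\y(g_jp^2)\ge0$, and $L_\y$ is feasible for the real relaxation.
\end{proof}

By Nie's theorem \cite{Nie}, the real hierarchy converges finitely here if the constraint qualification, strict complementarity and second order sufficiency conditions hold at every global minimizer. So unbounded blocks are needed only for degenerate problems.

In real variables, the torus is replaced by a finite group of signs. This gives a bound that holds for all problems. It is close in spirit to the P\'olya-type results of \cite{MMLT}.

\begin{proposition}\label{prop-real}
For a real problem in $N$ variables with a sphere constraint, we have $\rho_\R^{[s]}=f_{\min}$ for $s=2^N$.
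\end{proposition}
\begin{proof}
Argue as in Theorem \ref{thm-phase}, with $y^{(i)}_\alpha\coloneqq y_{\alpha+2\be_i}$. An optimal extreme point satisfies $y_{\alpha+2\be_i}=r_i^2y_\alpha$ and $y_\alpha^2\le y_{2\alpha}=\br^{2\alpha}$. So $L_\y$ vanishes on the ideal generated by the $x_i^2-r_i^2$ with $r_i>0$ and the $x_i$ with $r_i=0$. This is the vanishing ideal of the finite set $V=\{(\pm r_1,\ldots,\pm r_N)\}$. Hence $L_\y(p)=\sum_{v\in V}\mu_vp(v)$ with $\sum_v\mu_v=1$. The indicator function of $v$ on $V$ is given by a multilinear polynomial, which has at most $2^N$ terms. Applying the constraints to its square gives $\mu_v\ge0$ and $\mu_vg_j(v)\ge0$. Thus $L_\y$ is integration against a probability measure on the feasible set.
\end{proof}

\subsection{Treewidth}
The \emph{phase graph} of $f$ has node set $[n]$. Two nodes are adjacent if both lie in the support of $\beta-\gamma$ for some term $\z^\beta\bar\z^\gamma$ of $f$. It is a subgraph of the correlative sparsity pattern graph. For a trigonometric polynomial we use the supports of its exponents. The next bound follows from the standard kernel method; compare \cite{BR,KMR}.

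\begin{proposition}\label{prop-upper}
Let $D\ge2$ and $s\ge D^{w+1}$. If the phase graph of a real trigonometric polynomial $h$ has treewidth at most $w$, then
\[
h_{\min}-\rho_\T^{[s]}(h)\le\frac{\pi^2}{2(D+1)^2}\sum_\alpha|h_\alpha|\,\|\alpha\|^2.
\]
If \eqref{cpop} has only modulus constraints, including a sphere constraint, and the phase graph of $f$ has treewidth at most $w$, then
\[
f_{\min}-\rho^{[s]}\le\frac{\pi^2}{2(D+1)^2}\max_{\br\ge0\textrm{ feasible}}\ \sum_{\beta,\gamma}|f_{\beta,\gamma}|\,\br^{\beta+\gamma}\|\beta-\gamma\|^2.
\]
\end{proposition}
\begin{proof}
Let $a(k)\coloneqq\sqrt{2/(D+1)}\sin(\pi k/(D+1))$ for $k\in[D]$, and $a(k)\coloneqq0$ for other integers $k$. This is a unit vector with $\|a-a(\cdot+1)\|^2=2-2\cos\frac{\pi}{D+1}$. So $A(l)\coloneqq\sum_ka(k)a(k+l)$ lies in $[0,1]$ and satisfies
\[
1-A(l)=\tfrac12\|a-a(\cdot+l)\|^2\le\frac{\pi^2l^2}{2(D+1)^2}.
\]
Extend $a$ and $A$ to multi-indices by taking products.

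Let $\phi$ be $s$-positive. Take a chordal extension of the phase graph with cliques of size at most $w+1$. For each maximal clique $I$, the function
\[
\sum_{\beta,\gamma\in[D]^I}a(\beta)a(\gamma)\phi(\beta-\gamma)\zeta^{\gamma-\beta}
\]
is nonnegative. It is the density of a probability measure on $\T^I$ with moments $A(\alpha)\phi(\alpha)$, $\alpha\in\Z^I$. These measures have consistent marginals, so they are the marginals of one measure on $\T^n$ \cite[Lemma 6.4]{Las06}. Each exponent of $h$ is supported in a maximal clique. Since $|\phi|\le1$, we obtain
\[
h_{\min}\le\sum_\alpha h_\alpha A(\alpha)\phi(\alpha)\le L_\phi(h)+\sum_\alpha|h_\alpha|\sum_i(1-A(\alpha_i)).
\]
This proves the first bound. For the second, take an optimal pair $(\br,\phi)$ in Theorem \ref{thm-phase}. Admissibility gives $g_j(\br)\ge0$, so every point with moduli $\br$ is feasible. Now apply the first bound to $f_\br$.
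\end{proof}

\section{A lifting theorem}\label{sec-lift}
Consider the Choi--Lam form
\begin{equation}\label{eq-CL}
F(u)\coloneqq u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2+u_4^4-4u_1u_2u_3u_4.
\end{equation}
It satisfies $0\le F(u)\le8\|u\|_\infty^4$, the first inequality being the arithmetic-geometric mean inequality. Let $Z$ be the set of the four points $(\sigma_1,\sigma_2,\sigma_3,1)$ with $\sigma_i=\pm1$ and $\sigma_1\sigma_2\sigma_3=1$. Every polynomial $q$ of degree at most two satisfies
\begin{equation}\label{eq-CB}
q(\be_4)=\frac14\sum_{\sigma\in Z}q(\sigma)+3q(0)-\frac12\sum_{i=1}^3\big(q(\be_i)+q(-\be_i)\big),
\end{equation}
as one checks on monomials. The form $F$ vanishes at all eleven nodes on the right, while $F(\be_4)=1$. This is the classical reason why $F$ is not a sum of squares.

A \emph{gadget} consists of the following data:
\begin{itemize}
\item a probability space $(X,\nu)$ and an integer $T\ge1$;
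\item a measurable function $\psi\colon X\to[-T,T]$ with $\int e^{\ii t\psi}\,d\nu\ge0$ for all $t\in\R$;
\item a group $\mathcal U$ of measurable functions $X\to\T$, under pointwise multiplication.
\end{itemize}
For an integer $D\ge1$, put
\[
\eta(D)\coloneqq\sup_{\chi\in\mathcal U}\ \sum_{l\in\Z,\ |l|>DT}\Big|\int\chi\,e^{\ii l\psi/T}\,d\nu\Big|.
\]
Let $c_0\coloneqq10^{-20}$. We make no attempt to optimize constants.

\begin{theorem}\label{thm-lift}
Fix a gadget, and consider finitely many functions on $X^4$ of the form
\[
p_k(x_1,\ldots,x_4)=\sum_{a=1}^sc_{ka}\prod_{j=1}^4\chi_{kaj}(x_j),\qquad c_{ka}\in\C,\quad\chi_{kaj}\in\mathcal U.
\]
Suppose that $\sum_{k,a}|c_{ka}|^2\le M$ with $M\ge1$, and that
\begin{equation}\label{eq-hyp}
\Big|\sum_k|p_k|^2-F\big(\psi(x_1),\ldots,\psi(x_4)\big)\Big|\le\eps\quad\textrm{on }X^4.
\end{equation}
Then $\eps+10sM\eta(D)>c_0D^{-4}$ for every integer $D\ge1$.
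\end{theorem}
\begin{proof}
Suppose that the conclusion fails for some $D$. Write $\eta=\eta(D)$ and $\delta=2s\eta$, so that
\begin{equation}\label{eq-small}
\eps+5\delta M\le c_0D^{-4}.
\end{equation}
In particular, $2\eta\le\delta\le c_0$.

\smallskip
\emph{Step 1: averaging over level sets.}
Regard $\psi$ as a map to the circle $\R/2\pi T\Z$, equipped with its normalized measure. For $\chi\in\mathcal U$, the image of the measure $\chi\nu$ under $\psi$ has summable Fourier coefficients. So it has the continuous density
\[
\omega_\chi(u)=\sum_{l\in\Z}\Big(\int\chi\,e^{\ii l\psi/T}\,d\nu\Big)e^{-\ii lu/T}.
\]
The density $\omega\coloneqq\omega_1$ has nonnegative Fourier coefficients. Hence $0\le\omega\le\omega(0)$ and $\omega(0)\ge1$.

Define the $s\times s$ matrices
\[
G_{kj}(u)\coloneqq\big[\omega_{\bar\chi_{kaj}\chi_{kbj}}(u)\big]_{a,b\in[s]}.
\]
Their diagonal entries equal $\omega(u)$. They are PSD, because $v^*G_{kj}v$ is the density of the image of $|\sum_av_a\chi_{kaj}|^2\nu$. Write $c_k=(c_{ka})_a$ and $\Omega(u)=\prod_j\omega(u_j)$. Multiply \eqref{eq-hyp} by $\nu^{\otimes4}$, take images under $\psi$ in each factor, and compare densities. This gives
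\begin{equation}\label{eq-avg}
\Big|\sum_kc_k^*\big(G_{k1}(u_1)\circ\cdots\circ G_{k4}(u_4)\big)c_k-F(u)\Omega(u)\Big|\le\eps\,\Omega(u)
\end{equation}
for almost all $u\in[-\pi T,\pi T]^4$, and by continuity for all such $u$.

\smallskip
\emph{Step 2: factorization in each variable.}
Let $\tilde G_{kj}$ be obtained from $G_{kj}$ by deleting the Fourier terms with $|l|>DT$ and adding $s\eta I$. The deleted part is Hermitian with entries of modulus at most $\eta$, so its norm is at most $s\eta$. Therefore
\[
\tilde G_{kj}\succeq G_{kj}\succeq0,\qquad\|\tilde G_{kj}-G_{kj}\|\le\delta.
\]
By (F1), $\tilde G_{kj}=Q_{kj}^*Q_{kj}$, where $Q_{kj}$ is a matrix trigonometric polynomial with frequencies in $[0,D]$. Put
\[
P_k(u)\coloneqq\sum_{a=1}^sc_{ka}\,Q_{k1}(u_1)\be_a\otimes\cdots\otimes Q_{k4}(u_4)\be_a.
\]
Then $\|P_k(u)\|^2=c_k^*(\tilde G_{k1}(u_1)\circ\cdots\circ\tilde G_{k4}(u_4))c_k$. Replace the four factors one at a time and use (F3). The Hadamard products of the $\tilde G_{kj}$ and of the $G_{kj}$ differ in norm by at most
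\[
4\delta(\omega(0)+\delta)^3\le5\delta\,\omega(0)^4.
\]
Let $P$ be the direct sum of the $P_k$, divided by $\omega(0)^2$. Let $W\coloneqq\Omega/\omega(0)^4$, so that $0\le W\le1$. By \eqref{eq-small} and \eqref{eq-avg},
\begin{equation}\label{eq-P}
\big|\,\|P(u)\|^2-F(u)W(u)\big|\le c_0D^{-4},\qquad u\in[-\pi T,\pi T]^4.
\end{equation}
The frequencies of $P$ lie in $[0,D]^4$, whatever the functions $\chi_{kaj}$ are.

\smallskip
\emph{Step 3: localization.}
The normalized Fej\'er kernel
\[
K(u)\coloneqq\Big(\frac{\sin(Du/2)}{DT\sin(u/2T)}\Big)^2
\]
has period $2\pi T$ and frequencies in $[-D,D]$. It satisfies $0\le K\le K(0)=1$, and $K(u)\le(\pi/Du)^2$ for $0<|u|\le\pi T$. The function $\tilde P(u)\coloneqq P(u)\prod_jK(u_j)$ has frequencies in $[-2D,2D]^4$. By \eqref{eq-P}, the bound $F\le8\|u\|_\infty^4$ and periodicity,
\[
\sup_{\R^4}\|\tilde P\|\le(8\pi^4+c_0)^{1/2}D^{-2}\le29D^{-2}.
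\]

\smallskip
\emph{Step 4: the contradiction.}
Let $b=10^{-4}$ and $\lambda=b/D$. Let $q$ be the Taylor polynomial of degree two of $v\mapsto\tilde P(\lambda v)$ at the origin. By (F2), applied three times,
\[
\|\tilde P(\lambda v)-q(v)\|\le\tfrac16(2b\|v\|_1)^3\cdot29D^{-2}.
\]
At each node $v$ on the right of \eqref{eq-CB}, we have $F(\lambda v)=0$, so $\|\tilde P(\lambda v)\|\le10^{-10}D^{-2}$ by \eqref{eq-P}. The absolute values of the weights of these nodes sum to $7$. The weighted sum of $\|v\|_1^3$ over all nodes, including $\be_4$, is $1+64+3=68$. Applying \eqref{eq-CB} to $q$ gives
\begin{equation}\label{eq-up}
\|\tilde P(\lambda\be_4)\|\le\Big(7\cdot10^{-10}+\frac{68\cdot8\cdot29}{6}\,b^3\Big)D^{-2}<4\cdot10^{-9}D^{-2}.
\end{equation}

On the other hand, $K(\lambda)\ge1-b$ by (F2). Splitting the Fourier series of $\omega$ at $|l|=DT$ gives $\omega(0)-\omega(\lambda)\le\frac12b^2\omega(0)+2\eta$. Hence $W(\lambda\be_4)\ge0.99$, and \eqref{eq-P} yields
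\[
\|\tilde P(\lambda\be_4)\|^2\ge(1-b)^2(0.99\,b^4-c_0)D^{-4}>(9\cdot10^{-9}D^{-2})^2.
\]
This contradicts \eqref{eq-up}.
\end{proof}

\begin{corollary}\label{cor-lift}
In Theorem \ref{thm-lift}, suppose that $0<\eps\le c_0/2$. Suppose also that for some $\kappa\ge5$ we have $|\int\chi e^{\ii t\psi}\,d\nu|\le|t|^{-\kappa}$ for all $\chi\in\mathcal U$ and $t\ne0$. Then
\[
s\ge\frac{c_0}{20MT}\Big(\frac{c_0}{32\eps}\Big)^{(\kappa-5)/4}.
\]
\end{corollary}
\begin{proof}
We have $\eta(D)\le2T^\kappa\sum_{l>DT}l^{-\kappa}\le TD^{1-\kappa}$. Take $D=\lfloor(c_0/2\eps)^{1/4}\rfloor$. Then $D\ge(c_0/32\eps)^{1/4}$ and $\eps\le c_0D^{-4}/2$. Theorem \ref{thm-lift} gives $10sMTD^{1-\kappa}>c_0D^{-4}/2$.
\end{proof}

\section{Lower bounds on the block size}\label{sec-lower}
We now apply the lifting theorem with three gadgets.

\subsection{An explicit complex quartic}
Let $n=4q$ with $q\ge16$ even. Define
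\begin{equation}\label{eq-fn}
f_n(\z,\bar\z)\coloneqq F(u_1,\ldots,u_4),\qquad u_j\coloneqq\sum_{a=1}^q\operatorname{Re}z_{(j-1)q+a}.
\end{equation}
This quartic is nonnegative on $\C^n$ and vanishes at $(\ii,\ldots,\ii)$. The absolute values of its coefficients sum to at most $8q^4$.

\begin{theorem}\label{thm-main}
There is an absolute constant $c>0$ such that the following hold for all $n\ge64$ divisible by $8$.
\begin{enumerate}
\item[(i)] If $\eps>0$ and $f_n+\eps\in\Sigma_s$ on $\T^n$, then $s\ge(c/\eps)^{(n-60)/48}$.
\item[(ii)] Consider CPOP \eqref{cpop} with objective $f_n$ and any modulus constraints that hold at $(1,\ldots,1)$. Then $f_{\min}=0$ and
\[
\rho^{[s]}\le-c\,s^{-48/(n-60)}\quad\textrm{for all }s\ge2.
\]
So a monomial-sparse relaxation with block size at most $s$ has error at most $\eps$ only if $s\ge(c/\eps)^{(n-60)/48}$.
\item[(iii)] On the torus $\T^n$ and on the sphere $\sum_i|z_i|^2=n$, we have $\rho^{[s]}\ge-40n^4s^{-2/n}$ for all $s\ge2^n$.
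\end{enumerate}
\end{theorem}
\begin{proof}
(i). We will choose $c\le c_0/2$, so we may assume $\eps\le c_0/2$. Take $X=\T^q$ with its Haar measure, $\psi(\zeta)=\sum_a\operatorname{Re}\zeta_a$ and $T=q$. Let $\mathcal U$ be the group of monomials. Then
\[
\int\zeta^\alpha e^{\ii t\psi}\,d\nu=\prod_{a=1}^q\ii^{|\alpha_a|}J_{|\alpha_a|}(t).
\]
For $\alpha=0$ this is $J_0(t)^q\ge0$, since $q$ is even. By (F4), the decay condition of Corollary \ref{cor-lift} holds with $\kappa=q/3$.

Write $f_n+\eps=\sum_k|p_k|^2$ with $s$-nomials $p_k$. Every monomial on $\T^n=X^4$ is a product of four elements of $\mathcal U$, so \eqref{eq-hyp} holds. By Parseval's identity, the squared moduli of all coefficients of the $p_k$ sum to $\int f_n+\eps\le9q^4$. Hence
\[
s\ge\frac{c_0}{180q^5}\Big(\frac{c_0}{32\eps}\Big)^{(q-15)/12}.
\]
There is an absolute constant $c_1\in(0,1]$ with $c_0/(180q^5)\ge c_1^{(q-15)/12}$ for all $q\ge16$. Take $c=c_0c_1/32$, and note that $(q-15)/12=(n-60)/48$.

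(ii). The feasible set contains $\T^n$, so $f_{\min}=0$. If $\eps>-\rho^{[s]}$, then $f_n+\eps\in\Sigma_s$ by \eqref{eq-transfer} and Lemma \ref{lem-dual}. By (i), every such $\eps$ is at least $cs^{-48/(n-60)}$.

(iii). On the sphere, the sum of any $q$ moduli is at most $2q$. So the maximum in Proposition \ref{prop-upper} is at most $16\cdot8(2q)^4=8n^4$. Apply that proposition with $w=n-1$ and $D=\lfloor s^{1/n}\rfloor$.
\end{proof}

For $\eps\le\min\{1/n,c^2\}$, the least block size that gives error $\eps$ on the torus or the sphere therefore satisfies $\log s=\Theta(n\log(1/\eps))$, with absolute implied constants.

\begin{remark}
Part (ii) covers balls and overlapping multi-balls, after rescaling the variables. It also covers blocks indexed by mixed monomials $\z^\beta\bar\z^\gamma$, as in the strengthened hierarchies of \cite{Wang}. Indeed, the sequence \eqref{eq-pair} used in \eqref{eq-transfer} satisfies $L_\y(g_j|p|^2)\ge0$ for every $p\in\C[\z,\bar\z]$ with at most $s$ terms.
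\end{remark}

\begin{remark}
The problem of minimizing $f_n$ on the sphere separates the two hierarchies. In real and imaginary parts, blocks of size $4^n$ give a convergent hierarchy by Proposition \ref{prop-real}. In complex variables, no fixed block size does.
\end{remark}

\subsection{Real variables}
The exponential size in Proposition \ref{prop-real} cannot be avoided.

\begin{theorem}\label{thm-real}
There are absolute constants $\eps_0,c>0$ with the following property. For every sufficiently large $N$ divisible by $8$, there is a nonnegative real quartic form $f$ in $N$ variables, whose coefficients have absolute sum at most $N^4$, such that
\[
f_{\min}=0\qquad\textrm{and}\qquad\rho_\R^{[s]}<-\eps_0\quad\textrm{for all }2\le s<2^{cN}.
\]
Here the constraints may be any polynomial inequalities in $x_1^2,\ldots,x_N^2$ that hold at $(1,\ldots,1)$.
\end{theorem}
\begin{proof}
Let $N=8q$ and $T=2q+1$. For weights $w_1,\ldots,w_q\in[0,1]$, to be chosen below, let
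\[
f\coloneqq F(u_1,\ldots,u_4),\qquad u_j\coloneqq\sum_{a=1}^qw_a(x_{ja}+x'_{ja}).
\]
The feasible set contains $\{\pm1\}^N$, and $f$ vanishes where $x'=-x$. So $f_{\min}=0$.

Take $X=\{\pm1\}^{2q}\times[-1,1]^2$ with the uniform measure, and
\[
\psi(x,x',v,v')\coloneqq\sum_{a=1}^qw_a(x_a+x'_a)+\vartheta(v+v').
\]
Let $\mathcal U$ be the group of monomials in $x,x'$. We choose $\vartheta=c'T^{-3}\le1/2$, where the absolute constant $c'>0$ is so small that $f$ and $F(\psi,\ldots,\psi)$ differ by at most $c_0/4$ on $X^4$. The integral $\int e^{\ii t\psi}\,d\nu$ is a product of squares of real numbers, so this is a gadget.

Put $H(t)\coloneqq\max\{\cos^2t,\sin^2t\}=\frac12(1+|\cos2t|)$. For all $\chi\in\mathcal U$,
\[
\Big|\int\chi e^{\ii t\psi}\,d\nu\Big|\le(\vartheta t)^{-2}\prod_{a=1}^qH(tw_a).
\]
If $w$ is uniform in $[0,1]$ and $|t|\ge1$, the Cauchy--Schwarz inequality gives
\[
\mathbb E\,H(tw)\le\frac12+\frac12\Big(\frac12+\frac{\sin4t}{8t}\Big)^{1/2}\le0.9.
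\]
With independent uniform weights, we get $\mathbb E\,\eta(1)\le2T\vartheta^{-2}\,0.9^q$. Fix weights for which $\eta(1)$ is at most this value.

Let $\eps_0=c_0/8$, and suppose $\rho_\R^{[s]}\ge-\eps_0$. Lemma \ref{lem-dual} and \eqref{eq-transfer} hold on $\{\pm1\}^N$ with the same proofs, using $2\pm2\x^\alpha=(1\pm\x^\alpha)^2$ and $y_\alpha=\phi(\alpha\bmod2)$. So on $\{\pm1\}^N$, the polynomial $f+2\eps_0$ is a sum of squares of polynomials with at most $s$ terms. Thus \eqref{eq-hyp} holds with $\eps=c_0/2$, and Parseval's identity allows $M=9T^4$. Theorem \ref{thm-lift} with $D=1$ gives $s\ge c''T^{-11}\,0.9^{-q}$ for an absolute constant $c''>0$.
\end{proof}

\subsection{Problems on graphs}
For a graph $G$ on $[n]$, let $\mathcal F(G)$ be the set of real trigonometric polynomials $h$ with $\|h\|_1\le1$ in which every nonzero exponent $\alpha$ satisfies $\|\alpha\|_1\le32$ and is supported on a node or an edge of $G$. Let $\mb_G(\eps)$ be the least $s\ge2$ such that $h_{\min}-\rho_\T^{[s]}(h)\le\eps$ for all $h\in\mathcal F(G)$. The blocks may depend on $h$, and they need not be related to $G$. Put
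\[
e(G)\coloneqq\liminf_{\eps\to0}\frac{\log\mb_G(\eps)}{\log(1/\eps)}.
\]

\begin{theorem}\label{thm-graph}
The following hold.
\begin{enumerate}
\item[(i)] If $G$ has treewidth $w$, then $\mb_G(\eps)=O_w(\eps^{-(w+1)/2})$ as $\eps\to0$.
\item[(ii)] For every $w\ge1$, some planar graph of treewidth at most $w$ has $e(G)\ge w/1152-2$.
\item[(iii)] There are absolute constants $c,C,\gamma>0$ such that every graph of treewidth $w$ has $e(G)\ge cw^\gamma-C$.
\end{enumerate}
Consequently, for a class of graphs, there is an exponent $k$ with $\mb_G(\eps)=O_G(\eps^{-k})$ for all $G$ in the class if and only if the class has bounded treewidth.
\end{theorem}

We first construct hard planar graphs, and then pass to other graphs through minors. Minors are used in a similar way in \cite{CSH}, for conditional hardness results on graphical models.

\begin{lemma}\label{lem-planar}
For every even $q\ge10$, there is a planar graph $H_q$ with $O(q^5)$ nodes and treewidth at most $8q$ such that $e(H_q)\ge(q-146)/144$.
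\end{lemma}
\begin{proof}
\emph{The gadget.} Take $X=[-2,2]^{2q}$ with the uniform measure, $\psi(x)=\sum_{a=1}^qx_{2a-1}x_{2a}$ and $T=4q$. Let $\mathcal U$ consist of the functions $e^{\ii\xi\cdot x}$ with $\xi\in\R^{2q}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\Big|\frac1{16}\int_{[-2,2]^2}e^{\ii(\xi x+\xi'x'+txx')}\,dx\,dx'\Big|\le\frac{2\cdot2}{16}\sqrt{\frac{2\pi}{|t|}}\le|t|^{-1/2}.
\]
For $\xi=\xi'=0$ the integral is real, and $q$ is even. So we have a gadget with $\kappa=q/2$.

Let $N=8q$, and let $\Phi$ be the form $F(\psi,\ldots,\psi)$ on $\R^N$. It is nonnegative, has degree $8$, and has $O(q^4)$ monomials. By polarization, it is a linear combination of $O(q^4)$ eighth powers of linear forms.

\smallskip
\emph{The graph.} Each node $v$ will carry a linear form $\lambda_v$ on $\R^N$. Start with a path $v_1,\ldots,v_N$, called the front, carrying the coordinate functions. A \emph{move} chooses a node $v$ of the front, a neighbor $u$ of $v$ in the front, and a real number $a$. It adds a node $v'$ with $\lambda_{v'}=\lambda_v+a\lambda_u$. The new node is joined to $v$ and to the neighbors of $v$ in the front, and it replaces $v$ in the front. The front remains a path whose forms are a basis.

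Any graph built in this way is planar: draw the $i$-th node of the front at abscissa $i$, and draw each new node directly above the node it replaces. The sets consisting of the front and the next new node form a path decomposition, so the treewidth is at most $N$.

Every nonzero linear form $\ell$ becomes a multiple of $\lambda_{v_1}$ after at most $2N$ moves. Indeed, let $\ell=\sum_{i\le k}a_i\lambda_{v_i}$ with $k\ge2$ and $a_k\ne0$. If $a_{k-1}=0$, adding $\lambda_{v_{k-1}}$ to $\lambda_{v_k}$ makes this coefficient nonzero. Adding $(a_k/a_{k-1})\lambda_{v_k}$ to $\lambda_{v_{k-1}}$ then lowers $k$. After $O(q^5)$ moves we obtain a graph $H_q$, with node set $V$, and real numbers $b_v$ such that
\[
\Phi=\sum_{v\in V}b_v\lambda_v^8.
\]
The quadratic form $\Pi(\xi)\coloneqq\sum_{\textrm{moves}}(\xi_{v'}-\xi_v-a\xi_u)^2$ on $\R^V$ couples only adjacent nodes. Its kernel is $E=\{(\lambda_v(x))_v\mid x\in\R^N\}$.

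\smallskip
\emph{The objective.} In the rest of the proof, constants may depend on $q$. The trigonometric polynomial
\[
S(\theta)\coloneqq\tfrac85\sin\theta-\tfrac25\sin2\theta+\tfrac8{105}\sin3\theta-\tfrac1{140}\sin4\theta
\]
satisfies $S(\theta)=\theta+O(\theta^9)$. For $0<\tau<1$, write $\zeta_v=e^{\ii\theta_v}$ and $\xi_v=S(\theta_v)$, and define
\[
h_\tau(\zeta)\coloneqq\sum_vb_v\xi_v^8+\tau^{-9}\Pi(\xi).
\]
Then $C^{-1}\tau^9h_\tau\in\mathcal F(H_q)$ for some constant $C$.

The vector $\xi$ stays in a bounded set. Let $d$ be its distance to $E$. Since $\sum_vb_v\xi_v^8\ge0$ on $E$, we have
\begin{equation}\label{eq-hlow}
h_\tau\ge-C'd+c'\tau^{-9}d^2\ge-O(\tau^9)\quad\textrm{on }\T^V,
\end{equation}
with $c'>0$. Now substitute $\theta_v=\tau\lambda_v(x)$ for $x\in X^4$. Then $\xi_v=\tau\lambda_v(x)+O(\tau^9)$, so $\Pi(\xi)=O(\tau^{18})$ and
\begin{equation}\label{eq-hrestr}
h_\tau=\tau^8\Phi(x)+O(\tau^9)\quad\textrm{uniformly on }X^4.
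\end{equation}

Let $s=\mb_{H_q}(\tau^{18})$. By \eqref{eq-hlow}, $\rho_\T^{[s]}(h_\tau)\ge-O(\tau^9)$. By Lemma \ref{lem-dual}, $h_\tau+C''\tau^9=\sum_k|p_k|^2$ with $s$-nomials $p_k$. By Parseval's identity, the squared moduli of their coefficients sum to $O(\tau^{-9})$. The substitution turns each monomial into a product of four elements of $\mathcal U$. After dividing by $\tau^8$, \eqref{eq-hrestr} gives \eqref{eq-hyp} with $\eps=O(\tau)$ and $M=O(\tau^{-17})$. For small $\tau$, Corollary \ref{cor-lift} yields
\[
\mb_{H_q}(\tau^{18})\ge c''\tau^{17-(q-10)/8}=c''(\tau^{18})^{-(q-146)/144}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-minor}
If $H$ is a minor of $G$, then $e(G)\ge e(H)/2$.
\end{lemma}
\begin{proof}
Represent the nodes $v$ of $H$ by disjoint connected sets $V_v$ of nodes of $G$, each with a chosen root. Represent each edge of $H$ by an edge of $G$ between the corresponding sets. Given $h\in\mathcal F(H)$, move its one-variable terms to the roots and its two-variable terms to the chosen edges. Call the result $h^G$. Let $\Delta$ be the sum of $|\zeta_a-\zeta_b|^2$ over all edges $\{a,b\}$ that lie inside one of the sets $V_v$. Below, constants depend only on $G$.

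We have $h^G\ge h_{\min}-C\sqrt\Delta$. So for $0<\eps<1$, the polynomial $\tilde h\coloneqq h^G+\Delta/\eps$ satisfies $\tilde h\ge h_{\min}-C^2\eps/4$. Also, $\eps\tilde h/C'\in\mathcal F(G)$ for a constant $C'$. With $s=\mb_G(\eps^2)$, Lemma \ref{lem-dual} gives $\tilde h-h_{\min}+C''\eps\in\Sigma_s$.

Substitute $\zeta_a=\zeta_v$ for $a\in V_v$, and $\zeta_a=1$ for the remaining nodes. This maps $\tilde h$ to $h$ and $s$-nomials to $s$-nomials. Hence $h-h_{\min}+C''\eps\in\Sigma_s$, which proves $\mb_H(C''\eps)\le\mb_G(\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-graph}]
(i). This follows from Proposition \ref{prop-upper}.

(ii). For $w<80$ the bound is negative, so there is nothing to prove. Otherwise, apply Lemma \ref{lem-planar} with the largest even $q\le w/8$.

(iii). Every planar graph with $k$ nodes is a minor of a square grid of side $O(k)$ \cite{RST}. There is an absolute constant $\gamma_0>0$ such that every graph of treewidth $w$ has a square grid minor of side $\Omega(w^{\gamma_0})$ \cite{CC}. So for large $w$, the graph $G$ has $H_q$ as a minor for some even $q=\Omega(w^{\gamma_0/5})$. Apply Lemmas \ref{lem-planar} and \ref{lem-minor}. Small values of $w$ are absorbed in $C$.

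The final assertion follows from (i) and (iii).
\end{proof}

\section{Conclusions}\label{sec-con}
On tori and spheres, the worst-case block size of a monomial-sparse complex hierarchy grows like $\eps^{-\Theta(n)}$, however the blocks are chosen. For pairwise problems on the torus, the exponent is controlled by the treewidth, from above and from below. Better rules for choosing monomials can thus help on particular instances, but they cannot remove these worst cases.

Several questions remain open. The constant in the exponent lies between $1/48$ and $1/2$ for large $n$, and we do not know the smallest dimension in which unbounded blocks are needed. Our hard objectives have degree at least four, so the results do not cover Hermitian quadratic programs or the specific structure of AC optimal power flow. Finally, the proof uses the product structure of monomials, and it does not apply to arbitrary semidefinite formulations.

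\end{document}
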